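# A SHORT PROOF OF CONVERGENCE OF THE MOREAU–YOSIDA PATH IN COERCIVE QUADRATIC MINIMIZATION WITH LOW MULTIPLIER REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic functional on a Hilbert space is minimized subject to a linear equation and a pointwise bound. The functional is assumed to be coercive on the kernel of the equation, and the joint constraint operator to be surjective. A short proof is given of the theorem of Hintermüller and Kunisch that the primal-dual path generated by Moreau–Yosida regularization converges to the solution and its multipliers. A slack variable leads to one inequality between two points of the path, from which Cauchy's criterion is read off. No weak limits occur, and all components converge in norm. The same inequality yields Lipschitz estimates for the path and the derivative of the value functional. One-sided differentiability of the path is obtained without a compact embedding.

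**Key words.** Moreau–Yosida regularization, primal-dual path, penalty method, value functional

## 1. Introduction

When a pointwise bound $x_1\le\psi$ is imposed in a space $X_1$ smaller than $L^2(\omega)$, its Lagrange multiplier is in general only an element of $X_1^*$. State constrained optimal control is the standard example. Hintermüller and Kunisch [6] treat such problems by removing the bound and adding the term

$$\frac1{2\gamma}\int_\omega\big|(\bar\lambda+\gamma(x_1-\psi))^+\big|^2 \tag{1.1}$$

to the objective $J$, with a fixed shift $\bar\lambda\in L^2(\omega)$. The solutions $x_\gamma$ and their multipliers form a path, which is followed as $\gamma\to\infty$.

The basic theorem of [6], on which the convergence of its algorithm rests, is [6, Proposition 2.1]. It concerns quadratic $J$ under the coercivity and surjectivity conditions (2.1) and (2.2) below. It states that the path is bounded for $\gamma\ge r>0$ and tends to the primal-dual solution, strongly in the primal and weakly in the dual variables. Our purpose is to give a simpler proof under the same hypotheses.

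The proof in [6] builds on Ito and Kunisch [8]. It tests the optimality system to get a priori bounds, extracts a weakly convergent subsequence, and shows that the limit is feasible. A second test, involving the multiplier of the limit problem supplied by [9], gives strong primal convergence. Finally the dual limits are identified and the subsequence is removed. The shortest alternative known to us is the usual argument for penalty methods; see [4, section 5.2] for a recent instance with state constraints. It needs no multiplier for the limit problem. It still passes through a weak cluster point and weak lower semicontinuity, and norm convergence takes a further step.

Here we compare two points of the path with each other. After a slack variable $v$ is introduced and a constant is subtracted, (1.1) becomes $(\bar\lambda,v)+\frac\gamma2|v|^2$, which is affine and nondecreasing in $\gamma$. Taylor's formula then shows that the resulting optimal values $\Phi(\gamma)$ satisfy

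$$\alpha|x_\delta-x_\gamma|_X^2+(\delta-\gamma)|v_\delta|^2\le 2\big(\Phi(\delta)-\Phi(\gamma)\big)\qquad\text{for }\delta\ge\gamma>0,$$

where $\alpha$ is the coercivity constant. Thus $x_\gamma$ converges because a bounded monotone real function does. This has the following advantages:

- boundedness, norm convergence, and feasibility of the limit come from the same line;
- no subsequence, weak topology, or multiplier theorem for the inequality constraint is needed;
- all shifts $\bar\lambda$ are handled at once, with no analysis of active sets;
- the Lipschitz estimates and the derivative of the value functional, which have separate proofs in [6], follow by exchanging $\gamma$ and $\delta$ in the full form (2.6) of the inequality.

The ingredients are classical. The slack form of the augmented Lagrangian, and the concavity of its optimal value in the penalty parameter, go back to Rockafellar [11]. Comparing two penalized problems is standard [3], and it is used for $\bar\lambda=0$, without the quadratic remainder, in [6, Proposition 4.3]. Deducing the Cauchy property from converging values is the idea behind the Hilbert space projection theorem, and Crandall and Pazy [2] use a related device for Yosida approximations. The derivative of the value is found by the familiar envelope argument; see [10]. To differentiate the path we adapt the argument of Christof, Clason, Meyer, and Walther [1, Theorem 2.2]. Our contribution is to combine these devices into a short treatment of the shifted path. Rates of convergence, obtained in [7] from regularity of the state, are not considered, nor are the applications and computations in [6].

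Section 2 contains the convergence proof, which consists of Lemma 2.1 and Proposition 2.1, and then treats the regularity of the path. Section 3 deals with the value functional. Together they recover all the propositions and the corollary of [6]. Two of those statements must be read as concerning limits from the right, as Remark 3.1 explains.

## 2. Setting and analysis of the path

We use the setting of [6]. The spaces $X_1,X_2,W$ are real Hilbert spaces, $\omega\subset\mathbb R^m$ is a bounded domain, and $X_1\hookrightarrow L^2(\omega)\hookrightarrow X_1^*$. Elements of $X=X_1\times X_2$ are written $x=(x_1,x_2)$. Norms and inner products without subscript are those of $L^2(\omega)$, and $c$ is a constant with $|x_1|\le c|x|_X$.

The data are $E\in\mathcal L(X,W)$, $f\in W$, $\psi\in X_1$, $\bar\lambda\in L^2(\omega)$, and a continuous quadratic functional $J:X\to\mathbb R$ with second derivative $J''\in\mathcal L(X,X^*)$. The following is in force throughout.

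**Assumption 2.1.** *For some $\alpha>0$,*

$$\langle J''\eta,\eta\rangle\ge\alpha|\eta|_X^2\quad\text{for all }\eta\in\ker E, \tag{2.1}$$

*and*

$$C:X\to W\times X_1,\quad Cx=(Ex,x_1),\quad\text{is surjective.} \tag{2.2}$$

We consider the problems

$$\text{minimize } J(x)\quad\text{subject to } Ex=f,\ \ x_1\le\psi, \tag{P}$$

and, for $\gamma>0$,

$$\text{minimize } J(x)+\frac1{2\gamma}\big|(\bar\lambda+\gamma(x_1-\psi))^+\big|^2\quad\text{subject to } Ex=f. \tag{P$_\gamma$}$$

Their feasible sets are closed, convex, and nonempty by (2.2). On these sets the objectives are continuous, bounded below, and strongly convex by (2.1). Minimizing sequences are therefore Cauchy, and there are unique solutions $x^*$ and $x_\gamma=(x_{1,\gamma},x_{2,\gamma})$. The optimal value of $(\mathrm P_\gamma)$ is denoted by $V(\gamma)$.

By (2.2), $C$ has a bounded right inverse $R$, namely the inverse of its restriction to $(\ker C)^\perp$. A functional $\ell\in X^*$ that vanishes on $\ker E$ equals $E^*p$ with $\langle p,w\rangle=\langle\ell,R(w,0)\rangle$, because $x-R(Ex,0)\in\ker E$ for all $x$. Applied to the derivative of the objective of $(\mathrm P_\gamma)$ at $x_\gamma$, this gives $p_\gamma\in W^*$ with

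$$J'(x_\gamma)+E^*p_\gamma+(\lambda_\gamma,0)=0,\qquad \lambda_\gamma=(\bar\lambda+\gamma(x_{1,\gamma}-\psi))^+. \tag{2.3}$$

A multiplier pair for (P) is an element $(p^*,\lambda^*)\in W^*\times X_1^*$ with

$$J'(x^*)+E^*p^*+(\lambda^*,0)=0,\qquad\lambda^*\ge0,\qquad\langle\lambda^*,x_1^*-\psi\rangle=0. \tag{2.4}$$

Since $E^*p+(\lambda,0)=C^*(p,\lambda)$ and $R^*C^*=I$, these systems imply

$$(p_\gamma,\lambda_\gamma)=-R^*J'(x_\gamma),\qquad(p^*,\lambda^*)=-R^*J'(x^*). \tag{2.5}$$

In particular, there is only one candidate for the multiplier pair. We take (2.5) as its definition and confirm (2.4) in Remark 2.1. The *primal-dual path* starting at $r$ is

$$\mathcal C_r=\{(x_\gamma,p_\gamma,\lambda_\gamma):\gamma\ge r\}\subset Z:=X\times W^*\times X_1^*.$$

The analysis is carried out in terms of

$$v_\gamma=\frac{\lambda_\gamma-\bar\lambda}{\gamma},\qquad\Phi(\gamma)=V(\gamma)-\frac{|\bar\lambda|^2}{2\gamma},$$

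the closed convex set

$$K=\{(x,v)\in X\times L^2(\omega):\ Ex=f,\ x_1-\psi\le v\},$$

and the functional

$$F_\gamma(x,v)=J(x)+(\bar\lambda,v)+\frac\gamma2|v|^2.$$

Note that $x$ is feasible for (P) exactly when $(x,0)\in K$.

**Lemma 2.1.** *For $\gamma>0$, the pair $(x_\gamma,v_\gamma)$ minimizes $F_\gamma$ over $K$, with value $\Phi(\gamma)$. For all $\gamma,\delta>0$,*

$$\alpha|x_\delta-x_\gamma|_X^2+\gamma|v_\delta-v_\gamma|^2+(\delta-\gamma)|v_\delta|^2\le2\big(\Phi(\delta)-\Phi(\gamma)\big). \tag{2.6}$$

*Proof.* Completing the square gives

$$F_\gamma(x,v)=J(x)+\frac1{2\gamma}\big(|\bar\lambda+\gamma v|^2-|\bar\lambda|^2\big).$$

For fixed $x$, the function $\bar\lambda+\gamma v$ ranges over all majorants of $\bar\lambda+\gamma(x_1-\psi)$ in $L^2(\omega)$, and the majorant of least norm is the positive part. Minimizing over $v$ thus leaves $(\mathrm P_\gamma)$, up to the constant $-|\bar\lambda|^2/(2\gamma)$. This is the first claim.

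Now expand the quadratic functional $F_\gamma$ about its minimizer. The first order term is nonnegative on the convex set $K$, so (2.1) gives

$$F_\gamma(x_\delta,v_\delta)\ge\Phi(\gamma)+\frac\alpha2|x_\delta-x_\gamma|_X^2+\frac\gamma2|v_\delta-v_\gamma|^2.$$

The left side equals $\Phi(\delta)-\frac12(\delta-\gamma)|v_\delta|^2$. □

The convergence theorem follows at once.

**Proposition 2.1.** *Each $\mathcal C_r$ with $r>0$ is bounded in $Z$, and $(x_\gamma,p_\gamma,\lambda_\gamma)\to(x^*,p^*,\lambda^*)$ in the norm of $Z$ as $\gamma\to\infty$.*

*Proof.* For $\delta\ge\gamma$, all terms on the left of (2.6) are nonnegative. Hence $\Phi$ is nondecreasing. Since $\Phi(\gamma)\le F_\gamma(x^*,0)=J(x^*)$, it has a finite limit at infinity.

The first term of (2.6) now shows that $x_\gamma$ is bounded for $\gamma\ge r$ and is Cauchy as $\gamma\to\infty$. Call its limit $\hat x$. The third term, with $\gamma$ fixed, shows that $v_\delta\to0$ as $\delta\to\infty$. Thus $(\hat x,0)\in K$, that is, $\hat x$ is feasible. Passing to the limit in

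$$J(x_\gamma)+(\bar\lambda,v_\gamma)\le\Phi(\gamma)\le J(x^*) \tag{2.7}$$

gives $J(\hat x)\le J(x^*)$, so $\hat x=x^*$. By (2.5), boundedness and convergence carry over to $(p_\gamma,\lambda_\gamma)$. □

*Remark 2.1.* The proof did not use (2.4), which is in fact a consequence. The equation and the sign condition in (2.4) are limits of (2.3). Since $v_\gamma=x_{1,\gamma}-\psi$ wherever $\lambda_\gamma>0$, we have

$$(\lambda_\gamma,x_{1,\gamma}-\psi)=(\bar\lambda+\gamma v_\gamma,v_\gamma)\ge(\bar\lambda,v_\gamma)\to0.$$

Hence $\langle\lambda^*,x_1^*-\psi\rangle\ge0$. The reverse inequality holds because $\lambda^*\ge0$ and $x_1^*\le\psi$.

This completes the proof of [6, Proposition 2.1]. The remaining results concern the regularity of the path.

Let $\tilde x$ minimize $J$ subject to $Ex=f$ alone, and let $\tilde p$ be its multiplier, so that $J'(\tilde x)+E^*\tilde p=0$. If $\bar\lambda=0$, we extend the path to $\gamma=0$ by

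$$(x_0,p_0,\lambda_0)=(\tilde x,\tilde p,0),\qquad v_0=(\tilde x_1-\psi)^+,\qquad\Phi(0)=J(\tilde x).$$

Then (2.3) and (2.5) hold at $\gamma=0$, and $(x_0,v_0)$ minimizes $F_0=J$ over $K$. In this case the proof of (2.6) is therefore valid for all $\gamma,\delta\ge0$. The next result contains [6, Propositions 2.2 and 2.3].

**Proposition 2.2.** *Let $r>0$, or let $r=0$ and $\bar\lambda=0$. On $[r,\infty)$, the function $\gamma\mapsto|v_\gamma|$ is nonincreasing, the path is globally Lipschitz continuous in $Z$, and $\gamma\mapsto\lambda_\gamma$ is globally Lipschitz continuous in $L^2(\omega)$. If $\bar\lambda=0$, then $\mathcal C_0$ is bounded, and the path tends to $(\tilde x,\tilde p,0)$ as $\gamma\to0^+$.*

*Proof.* Let $\delta>\gamma\ge r$. Add (2.6) to the same inequality with $\gamma$ and $\delta$ exchanged:

$$2\alpha|x_\delta-x_\gamma|_X^2+(\gamma+\delta)|v_\delta-v_\gamma|^2\le(\delta-\gamma)\big(|v_\gamma|^2-|v_\delta|^2\big).$$

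Thus $|v_\gamma|$ is nonincreasing. It follows that $|v_\gamma|^2-|v_\delta|^2\le2|v_r||v_\delta-v_\gamma|$, and so

$$\alpha|x_\delta-x_\gamma|_X^2+\gamma|v_\delta-v_\gamma|^2\le(\delta-\gamma)\,|v_r|\,|v_\delta-v_\gamma|. \tag{2.8}$$

In particular, $\gamma|v_\delta-v_\gamma|\le(\delta-\gamma)|v_r|$, whence

$$|\lambda_\delta-\lambda_\gamma|=|(\delta-\gamma)v_\delta+\gamma(v_\delta-v_\gamma)|\le2|v_r|(\delta-\gamma).$$

For $r>0$, inserting the bound on $|v_\delta-v_\gamma|$ into (2.8) gives

$$|x_\delta-x_\gamma|_X\le(\alpha r)^{-1/2}|v_r|(\delta-\gamma).$$

For $r=0$ and $\bar\lambda=0$, we have $v_\gamma=(x_{1,\gamma}-\psi)^+$. Then $|v_\delta-v_\gamma|\le c|x_\delta-x_\gamma|_X$, and (2.8) gives

$$|x_\delta-x_\gamma|_X\le c\,\alpha^{-1}|v_0|(\delta-\gamma).$$

In this case (2.6) also yields $\alpha|x_\delta-\tilde x|_X^2\le2(J(x^*)-J(\tilde x))$. The claims for the dual variables in $W^*\times X_1^*$ follow from (2.5). □

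We turn to differentiability. For $\gamma>0$ put

$$s_\gamma=x_{1,\gamma}-\psi,\qquad g_\gamma=\bar\lambda+\gamma s_\gamma,\qquad S_\gamma=\{g_\gamma>0\},\qquad S_\gamma^0=\{g_\gamma=0\}.$$

On dotted quantities, the superscripts $+$ and $-$ denote derivatives from the right and from the left. Following the method of [1, Theorem 2.2], we first construct the derivative and then estimate the error. The compactness of $X_1\hookrightarrow L^2(\omega)$ assumed in [6, Proposition 2.4] is not needed.

**Proposition 2.3.** *At each $\gamma>0$, the path has right and left derivatives in the norm of $X\times W^*\times L^2(\omega)$. They satisfy $E\dot x_\gamma^\pm=0$ and*

$$J''\dot x_\gamma^\pm+E^*\dot p_\gamma^\pm+(\dot\lambda_\gamma^\pm,0)=0,\qquad\dot\lambda_\gamma^\pm=(s_\gamma+\gamma\dot x_{1,\gamma}^\pm)\chi_{S_\gamma^\pm}, \tag{2.9}$$

*where $S_\gamma^\pm=S_\gamma\cup\big(S_\gamma^0\cap\{\pm(s_\gamma+\gamma\dot x_{1,\gamma}^\pm)\ge0\}\big)$.*

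*Proof.* Fix one of the two signs, and let $t\to0$ with that sign and with $\gamma+t>0$. For $h\in L^2(\omega)$, let $M(h)$ equal $h$ on $S_\gamma\cup(S_\gamma^0\cap\{\pm h\ge0\})$ and zero elsewhere. Then

$$\frac{(g_\gamma+th)^+-(g_\gamma)^+}{t}\to M(h)\quad\text{in }L^2(\omega), \tag{2.10}$$

since the quotients converge pointwise and are dominated by the absolute value of $h$.

The functional $h\mapsto\frac12|M(h)|^2$ is convex and has gradient $M(h)$. Hence

$$\frac12\langle J''\xi,\xi\rangle+\frac1{2\gamma}|M(s_\gamma+\gamma\xi_1)|^2$$

has a unique minimizer $\xi$ over $\ker E$. With $h=s_\gamma+\gamma\xi_1$, it satisfies

$$\langle J''\xi,\eta\rangle+(M(h),\eta_1)=0\quad\text{for all }\eta\in\ker E. \tag{2.11}$$

Set $y=x_\gamma+t\xi$ and $\mu=(\bar\lambda+(\gamma+t)(y_1-\psi))^+$. By (2.10) and the Lipschitz continuity of the positive part,

$$\mu=(g_\gamma+th+t^2\xi_1)^+=\lambda_\gamma+tM(h)+\rho_t,\qquad|\rho_t|=o(|t|).$$

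From (2.3) at $\gamma$ and at $\gamma+t$, together with (2.11), we obtain

$$\langle J''(y-x_{\gamma+t}),\eta\rangle+(\mu-\lambda_{\gamma+t},\eta_1)=(\rho_t,\eta_1)\quad\text{for all }\eta\in\ker E.$$

Choose $\eta=y-x_{\gamma+t}$. Then $\mu$ and $\lambda_{\gamma+t}$ are the positive parts of two functions whose difference is $(\gamma+t)\eta_1$. The second term is therefore nonnegative, and

$$\alpha|\eta|_X\le c|\rho_t|=o(|t|),\qquad|\mu-\lambda_{\gamma+t}|\le(\gamma+t)|\eta_1|=o(|t|).$$

This says that $\dot x_\gamma^\pm=\xi$ and $\dot\lambda_\gamma^\pm=M(h)$. By (2.5), $\dot p_\gamma^\pm$ exists as well, and differentiating (2.3) gives (2.9). □

**Corollary 2.1.** *If $\gamma>0$ and $S_\gamma^0$ is a null set, then the path is differentiable at $\gamma$ in the norm of $X\times W^*\times L^2(\omega)$, and (2.9) holds with $S_\gamma$ in place of $S_\gamma^\pm$.*

*Proof.* In this case $M$, and hence $\xi$, is the same for both signs. □

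## 3. The value functional and its derivatives

By (2.7), $V(\gamma)\to J(x^*)$ as $\gamma\to\infty$. The first derivative of $V$, which is the subject of [6, Proposition 4.1], can also be read off from Lemma 2.1.

**Proposition 3.1.** *The functional $V$ is continuously differentiable on $(0,\infty)$, and*

$$\dot V(\gamma)=\frac{|\lambda_\gamma-\bar\lambda|^2-|\bar\lambda|^2}{2\gamma^2}=-\frac{|\lambda_\gamma|^2}{2\gamma^2}+\frac{(\lambda_\gamma,s_\gamma)}{\gamma}. \tag{3.1}$$

*Proof.* For $\delta>\gamma$, inequality (2.6) and its exchanged version give

$$\frac12|v_\delta|^2\le\frac{\Phi(\delta)-\Phi(\gamma)}{\delta-\gamma}\le\frac12|v_\gamma|^2.$$

Since $\gamma\mapsto v_\gamma$ is continuous by (2.8), we get $\dot\Phi(\gamma)=\frac12|v_\gamma|^2$. This is the first equality. The second follows from $|\lambda_\gamma|^2=(\lambda_\gamma,\bar\lambda+\gamma s_\gamma)$. □

The next result contains [6, Proposition 4.2], again without compactness.

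**Proposition 3.2.** *At each $\gamma>0$, the function $\dot V$ has the one-sided derivatives*

$$\ddot V^\pm(\gamma)=\frac{|\lambda_\gamma|^2}{\gamma^3}-\frac{2(\lambda_\gamma,s_\gamma)}{\gamma^2}+\frac1\gamma\int_{S_\gamma^\pm}s_\gamma\,(s_\gamma+\gamma\dot x_{1,\gamma}^\pm). \tag{3.2}$$

*They satisfy*

$$\gamma\ddot V^\pm(\gamma)+2\dot V(\gamma)\ge0. \tag{3.3}$$

*If $S_\gamma^0$ is a null set, then $V$ is twice differentiable at $\gamma$, and the integral may be taken over $S_\gamma$.*

*Proof.* Differentiate $2\gamma^2\dot V(\gamma)=|\lambda_\gamma-\bar\lambda|^2-|\bar\lambda|^2$ using Proposition 2.3. The function $\dot\lambda_\gamma^\pm$ vanishes outside $S_\gamma^\pm$, and on that set $\lambda_\gamma-\bar\lambda=\gamma s_\gamma$. Thus

$$\gamma\ddot V^\pm(\gamma)+2\dot V(\gamma)=(s_\gamma,\dot\lambda_\gamma^\pm),$$

which is (3.2) in view of (3.1). By (2.9) and $E\dot x_\gamma^\pm=0$,

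$$(s_\gamma,\dot\lambda_\gamma^\pm)=|\dot\lambda_\gamma^\pm|^2-\gamma(\dot x_{1,\gamma}^\pm,\dot\lambda_\gamma^\pm)=|\dot\lambda_\gamma^\pm|^2+\gamma\langle J''\dot x_\gamma^\pm,\dot x_\gamma^\pm\rangle\ge0.$$

This proves (3.3). The last claim follows from Corollary 2.1. □

*Remark 3.1.* Propositions 2.4 and 4.2 of [6] are stated with the set $S_\gamma^+$ and do not specify the side from which the limit is taken. They hold from the right. From the left, $S_\gamma^-$ is needed.

To see this, let $X_1=H^1(0,1)$, $X_2=W=\mathbb R$, $Ex=x_2$, $f=0$, $\psi=0$, $\bar\lambda=1$, and $J(x)=\frac12|x_1+1|_{H^1}^2$. Then $x_{1,\gamma}$ is the constant $-2/(1+\gamma)$ for $\gamma\le1$ and the constant $-1$ for $\gamma\ge1$. At $\gamma=1$ we find

$$g_\gamma=0,\qquad\dot x_{1,\gamma}^-=\tfrac12,\qquad s_\gamma+\gamma\dot x_{1,\gamma}^-=-\tfrac12,\qquad\ddot V^-(1)=\tfrac12.$$

The sign rule defining $S_\gamma^+$, applied to the left derivative, would select the empty set. It would then give the wrong values $\dot x_{1,\gamma}^-=0$ and $\ddot V^-(1)=0$.

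It remains to derive the sign properties that motivate the model functions of [6], including Propositions 4.3 and 4.4 there.

### 3.1. The unshifted case

**Proposition 3.3.** *Let $\bar\lambda=0$. Then $\dot V(\gamma)=\frac12|(x_{1,\gamma}-\psi)^+|^2$ is nonnegative and nonincreasing on $(0,\infty)$. It is positive if $\tilde x$ is not feasible for* (P).

*Proof.* Here $\dot V(\gamma)=\frac12|v_\gamma|^2$, which is nonincreasing by Proposition 2.2. If $v_\gamma=0$, then $x_\gamma$ is feasible and $\lambda_\gamma=0$. By (2.3), the latter forces $x_\gamma=\tilde x$. □

### 3.2. The feasible case

**Proposition 3.4.** *Let $\gamma>0$ be such that $x_{1,\gamma}\le\psi$. Then $\dot V(\gamma)\le0$ and $\ddot V^\pm(\gamma)\ge0$. Both inequalities are strict if $\tilde x$ is not feasible for* (P).

*Proof.* Since $(\lambda_\gamma,s_\gamma)\le0$, relations (3.1) and (3.3) give

$$\gamma\ddot V^\pm(\gamma)\ge-2\dot V(\gamma)\ge\frac{|\lambda_\gamma|^2}{\gamma^2}.$$

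If $\lambda_\gamma=0$, then $\tilde x=x_\gamma$ by (2.3), so $\tilde x$ is feasible. □
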